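\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{observation}{Observation}
\newcommand{\mypara}[1]{\bigskip\noindent\textbf{#1.}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\tx}[1]{\mathtt{#1}}
\newcommand{\score}{\mathrm{score}}

\title{Monotone Aggregation over Metric Spaces:\\
A Two-Thirds Threshold for Participatory Legislation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Bulteau, Shahaf, Shapiro, and Talmon model elections, budgeting, and legislation as voting in a metric space. They call an aggregation method monotone if a winner still wins after a voter adopts it as her proposal. Condorcet winners have this property, but need not exist. We ask whether a method that always returns an outcome can be both monotone and Condorcet-consistent. In their basic settings for elections and budgeting, minimizing the sum of distances is such a method. We show that for legislation, under their weighted edit distance, there is none, already with four sentences and $255$ voters. For texts without repeated sentences, four is the least such number of sentences.

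We then determine how much of the Condorcet principle can be kept. In every metric space, a simple monotone method elects any outcome that defeats each rival by more than two to one. This ratio is optimal for legislation: for every positive swap cost and every smaller ratio, no monotone method gives the same guarantee, provided that $150$ sentences are available, drafts may repeat sentences, and the electorate is large enough.
\end{abstract}

\section{Introduction}

A community that writes its laws together needs a way to turn many drafts into one text. Two demands on such a procedure are natural. A text that defeats every other text in a majority vote should be enacted. And a text that is about to be enacted should not fail because one more citizen withdraws her own draft and submits that very text. \emph{We show that, when texts are compared by edit distance, these demands conflict, and that a two-thirds supermajority is exactly what is needed to reconcile them in general.}

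We work in the framework of Bulteau, Shahaf, Shapiro, and Talmon~\cite{bsst}, where each voter submits one element of a metric space and ranks outcomes by their distance from it. They apply it to plurality elections, elections on a line, continuous budgeting, social welfare functions, committee elections, and participatory legislation, the last being their main motivation. The two demands above are their Condorcet consistency and their monotonicity, and they record Condorcet aggregation as monotone in all six settings. Indeed, a Condorcet winner remains one when a voter moves to it. A working method, however, must also choose when there is no Condorcet winner, and monotonicity constrains those choices too.

In the first five settings this causes no difficulty (Section~\ref{section:five}). One might expect the same for legislation, which~\cite{bsst} treats as a committee election over sentences followed by a ranking of the elected sentences. But a draft ranks only the sentences that it contains, and this changes the answer. Say that an outcome is an \emph{$r$-winner} if, against each rival, it has more than $r$ times as many supporters as opponents. We prove the following.
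\begin{enumerate}
\item In every metric space there is a monotone, majoritarian method that elects all $2$-winners (Section~\ref{section:general}).
\item For every $1\le r<2$, no monotone method for legislation elects all $r$-winners, given at least $150$ sentences and sufficiently many voters (Section~\ref{section:legislation}). Here drafts are arbitrary strings of sentences, as in the formal model of~\cite{bsst}. The result holds for their weighted edit distance and for every fixed positive swap cost.
\item Under their weighted distance, the impossibility for Condorcet winners ($r=1$) holds with four sentences and any $n\ge255$ voters, even if no text repeats a sentence. With at most three sentences and no repetitions, a monotone Condorcet-consistent method exists (Section~\ref{section:norep}).
\end{enumerate}
Thus, for this question, legislation is as bad as any metric space. The negative results assume no anonymity, neutrality, or efficiency, and they allow ties. They also have a strategic reading: if monotonicity fails, then some voter's favorite text loses when she submits it, but wins when she submits something else.

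\subsection{Related Work}

The closest earlier result is that of Woodall~\cite{woodall}. For ranked ballots, he shows that the Condorcet criterion is incompatible with \emph{mono-sub-top} and \emph{mono-raise-random}, two axioms that let a voter raise the winner and rearrange the candidates below it. Related impossibilities concern abstention~\cite{moulin} and the reversal of a ballot~\cite{sz,peters}. We borrow from these works the plan of ruling out each possible winner by changing votes until a different Condorcet winner appears, and from Sanver and Zwicker~\cite{sz} the device of padding a profile with copies of all rankings.

These theorems let voters submit arbitrary rankings of the outcomes, and so do not apply to a given metric space. There, the metric dictates the whole ranking of a voter who moves to the winner, and in five of the six settings the impossibility is in fact false. For legislation one must also control all strings as potential winners and rivals.

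Supermajority versions of the Condorcet principle were studied by Holzman~\cite{holzman}, in connection with abstention, and by Baharad and Nitzan~\cite{bn}, for scoring rules. We are not aware of an earlier threshold for the present axiom. Our method adds a plurality score to a variant of the maximin score~\cite{simpson}.

Section~\ref{section:five} assembles known arguments about Condorcet winners in Euclidean spaces~\cite{ddh}, over binary issues~\cite{kadane}, and among rankings~\cite{popular,kcm}. That the minimizer of the sum of distances is stable when voters approach it is used by Ben Zvi et al.~\cite{blt} in their study of deliberation.

\section{Formal Model}

\subsection{Voters and Aggregation Methods}

Let $(X,d)$ be a metric space with at least two elements. A \emph{profile} $V=(v_1,\ldots,v_n)\in X^n$ lists the ideal elements of $n$ voters. Voter $i$ \emph{prefers} $x$ to $y$ if $d(v_i,x)<d(v_i,y)$. We write $V(x\succ y)$ for the number of such voters, and $V(x)$ for the number of voters whose ideal element is $x$. To \emph{move} a voter to $w$ is to replace her ideal element by $w$.

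An \emph{aggregation method} $\calR$ for $n$ voters assigns to each profile a nonempty set $\calR(V)\subseteq X$ of co-winners. It is \emph{resolute} if this set is always a singleton. For example, \emph{$L_1$ aggregation} returns the minimizers of $\sum_i d(v_i,x)$; these exist in all settings where we use it.

\subsection{Axiomatic Properties}

The first definition is from~\cite{bsst}.

\begin{definition}
A method $\calR$ is \emph{monotone} if $w\in\calR(V)$ implies $w\in\calR(V')$ whenever $V'$ arises from $V$ by moving one voter to $w$. It is \emph{majoritarian} if $V(w)\ge n/2$ implies $w\in\calR(V)$.
\end{definition}

\begin{definition}
Let $r\ge1$. An element $x$ is an \emph{$r$-winner} of $V$ if
\[ V(x\succ y)>r\cdot V(y\succ x)\qquad\text{for every } y\in X\setminus\{x\}. \]
A method is \emph{$r$-consistent} if $\calR(V)=\{x\}$ whenever $x$ is an $r$-winner of $V$.
\end{definition}

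That is, a $1$-winner is a Condorcet winner, and $1$-consistency is Condorcet consistency. A $2$-winner receives more than two thirds of the votes cast in each pairwise contest, where indifferent voters abstain. The requirement weakens as $r$ grows.

Say that $w$ is \emph{$r$-excluded} at $V$ if moving some set of voters to $w$ produces a profile with an $r$-winner other than $w$. Both of our negative results rest on the following.

\begin{observation}\label{obs:excluded}
If every element of $X$ is $r$-excluded at some one profile $V\in X^n$, then no method for $n$ voters is both monotone and $r$-consistent.
\end{observation}

\begin{proof}
Take $w\in\calR(V)$ and move the relevant voters to $w$ one at a time. By monotonicity $w$ remains a co-winner, which contradicts $r$-consistency.
\qed\end{proof}

\subsection{Overview of our Results}

Table~\ref{table:results} shows, for each setting, which degree of consistency a monotone method can offer.

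\begin{table}[t]
\centering
\caption{Existence of a monotone $r$-consistent method. A ``yes'' holds for every number of voters, and a ``no'' for all sufficiently large numbers. The last two rows concern the weighted edit distance of~\cite{bsst}.}
\label{table:results}
\begin{tabular}{l|c|c|c}
Setting & $\ r=1\ $ & $\ 1<r<2\ $ & $\ r\ge2\ $\\ \hline\hline
Plurality and $1$-dimensional elections & yes & yes & yes\\
Continuous budgeting & yes & yes & yes\\
Social welfare functions & yes & yes & yes\\
Committees (of free or fixed size) & yes & yes & yes\\ \hline
Legislation, at least $150$ sentences & no & no & yes\\ \hline
No repetitions, at most $3$ sentences & yes & yes & yes\\
No repetitions, at least $4$ sentences & no & not settled & yes
\end{tabular}
\end{table}

\section{Elections and Budgeting}\label{section:five}

As a baseline, we check that there is no conflict in the first five settings.

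\mypara{Formal model}
Plurality elections use a finite set with the discrete metric. One-dimensional elections use a subset of $\mathbb{R}$, and continuous budgeting uses a simplex, both with the Euclidean distance. Social welfare functions use the rankings of a finite set with the swap distance, which counts the pairs that two rankings order differently. Committee elections use all subsets, or all $k$-subsets, of a finite set with the Hamming distance.

\begin{observation}
$L_1$ aggregation is monotone.\footnote{The arXiv version of~\cite{bsst} lists exceptions for continuous budgeting and for even electorates on the line. They do not arise when all minimizers count as co-winners.}
\end{observation}

\begin{proof}
A voter at $v$ contributes $d(v,x)-d(v,w)$ to the lead of $w$ over $x$. By the triangle inequality this is at most $d(w,x)$, her contribution after moving to $w$.
\qed\end{proof}

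\begin{proposition}
In each of these five settings, $L_1$ aggregation is Condorcet-consistent.
\end{proposition}

\begin{proof}
Let $x$ be a Condorcet winner.

For committees of free size, compare $x$ with the committees obtained by adding or removing one alternative. This shows that $x$ follows a strict majority on every alternative. For committees of size $k$, exchanging a member for a non-member shows that the former belongs to more ideal committees than the latter. In both cases $x$ is the unique minimizer. Plurality is the case $k=1$, up to scaling.

For rankings, let $a$ precede $b$ in $x$. Exchanging $a$ and $b$ brings $x$ strictly closer to every ranking in which $b$ precedes $a$. So $x$ follows a strict majority on every pair, and is the unique minimizer.

On the line or the simplex, fix a unit vector $u$ and let $H$ consist of the voters with $\langle v_i-x,u\rangle>0$. If $H$ is nonempty, the point of the convex hull of their ideal elements that is nearest to $x$ lies in $X$, and all of $H$ prefer it to $x$. Hence $|H|<n/2$. The same holds for $-u$, so $\langle x,u\rangle$ is the unique minimizer of $t\mapsto\sum_i|\langle v_i,u\rangle-t|$. The claim follows by averaging over $u$, since the average of $|\langle z,u\rangle|$ is a constant multiple of $\|z\|$.
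\qed\end{proof}

\section{General Metric Spaces}\label{section:general}

Next we give one method that works in all settings. For $x\in X$, let
\[
\score(x)=3\,V(x)+\min_{y\ne x}\bigl(V(x\succ y)-2\,V(y\succ x)\bigr),
\]
and let $\calR^*(V)$ be the set of elements of maximum score. All quantities are bounded integers, so the extrema are attained even if $X$ is infinite. The second term detects $2$-winners. The first term pays the winner for a new supporter at least as much as that voter's move can be worth to any rival.

\begin{theorem}\label{thm:upper}
In every metric space, $\calR^*$ is monotone, majoritarian, and $2$-consistent. Breaking its ties by a fixed well-order of $X$ gives a resolute method that is monotone and $2$-consistent.
\end{theorem}

\begin{proof}
Each voter contributes $1$, $0$, or $-2$ to each expression $V(x\succ y)-2V(y\succ x)$. Suppose that a voter moves to $w$ from elsewhere. She now contributes $1$ to every expression with $x=w$, and $V(w)$ grows by one, so $\score(w)$ grows by at least $3$. For $x\ne w$, the number $V(x)$ does not grow and each expression grows by at most $3$. Thus no element gains on $w$. This proves monotonicity, with or without tie-breaking.

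A voter at $y$ prefers $y$ to every $x\ne y$, so $V(y)\le V(y\succ x)$ and
\begin{equation}\label{eq:rival}
\score(y)\le 4\,V(y\succ x)-2\,V(x\succ y).
\end{equation}
If $x$ is a $2$-winner, then its score is positive, while by~\eqref{eq:rival} all other scores are negative. If $V(x)=m\ge n/2$, then for every $y\ne x$,
\[ \score(x)\ge 4m-2(n-m)\ge4(n-m)-2m\ge\score(y), \]
again by~\eqref{eq:rival}.
\qed\end{proof}

The proof uses only that each voter's preferences are determined by her ideal element, and that she prefers this element to all others.

\section{Participatory Legislation}\label{section:legislation}

We now show that the ratio $2$ cannot be lowered for texts.

\mypara{Formal model}
Let $\Sigma$ be a set of \emph{sentences} and let $X=\Sigma^*$. We call strings \emph{texts} and ideal elements \emph{drafts}. The distance $d(u,y)$ is the least cost of turning $u$ into $y$, where inserting or deleting a sentence costs $1$ and swapping two adjacent sentences costs $\sigma$. The \emph{weighted distance} of~\cite{bsst} takes $\sigma=1/\ell^2$, where $\ell$ is the length of the longest draft (we take $\ell=1$ if all drafts are empty). In this section we also allow any fixed $\sigma\in(0,\infty]$.

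A \emph{matching} $\mu$ of $u$ and $y$ pairs some positions of $u$, one to one, with positions of $y$ that hold the same sentence. Two pairs \emph{cross} if they appear in opposite orders in the two texts. Writing $\mathrm{cr}(\mu)$ for the number of crossings, and with $\infty\cdot0=0$, we have
\begin{equation}\label{eq:matching}
d(u,y)=\min_\mu\bigl(|u|+|y|-2|\mu|+\sigma\cdot\mathrm{cr}(\mu)\bigr).
\end{equation}
Indeed, the sentences of $u$ that survive an edit sequence form a matching, and each crossing needs its own swap. Conversely, any matching is realized by deleting, then sorting, then inserting.

Let $|u|_s$ be the number of occurrences of the sentence $s$ in $u$, and let $D(u,y)=\sum_{s}\bigl||u|_s-|y|_s\bigr|$. By~\eqref{eq:matching}, $d(u,y)\ge D(u,y)$, with equality if and only if some maximum matching has no crossings. In particular, equality holds if one text is a subsequence of the other.

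Under the weighted distance, the swap term for a draft $u$ is below $1/2$. A voter at $u$ therefore compares texts first by $D$, and then by the least number of crossings in a maximum matching. So her preferences do not depend on $\ell$, and Theorem~\ref{thm:upper} applies.

\begin{theorem}\label{thm:lower}
Let $|\Sigma|\ge150$ and $1\le r<2$, and let the swap cost be $1/\ell^2$ or any fixed $\sigma\in(0,\infty]$. For all sufficiently large $n$, no aggregation method for $n$ voters over $\Sigma^*$ is both monotone and $r$-consistent.
\end{theorem}

The proof has two steps. We first show how to make a chosen set of texts defeat all others, without influencing the contests inside the set. We then choose six texts that exclude one another.

\mypara{Step 1: Isolating a set of texts}
Fix $150$ distinct sentences $a_1,b_1,\ldots,a_{75},b_{75}$. In this section, an \emph{ordering} is a text that contains each of them once and nothing else. For $Z\subseteq\{1,\ldots,75\}$, the \emph{switch text} of $Z$ is the ordering whose $i$th block of two sentences is $b_ia_i$ if $i\in Z$, and $a_ib_i$ otherwise.

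\begin{lemma}\label{lemma:isolation}
Let $C$ be a nonempty set of switch texts, let $1\le r<2$, and let $T\ge1$. For all sufficiently large $n$ there are $n-T$ \emph{background} voters such that:
\begin{enumerate}
\item each of them is indifferent between all members of $C$;
\item whatever drafts $T$ further voters submit, the resulting profile $V$ satisfies $V(x\succ y)>r\cdot V(y\succ x)$ for all $x\in C$ and $y\in\Sigma^*\setminus C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two kinds of drafts. The three \emph{anchors} are
\[
u_1=a_1b_1a_1\;a_2b_2a_2\cdots a_{75}b_{75}a_{75},\qquad
u_2=a_1a_2\cdots a_{75},\qquad u_3=b_1b_2\cdots b_{75}.
\]
Every switch text is a subsequence of $u_1$, and has $u_2$ and $u_3$ as subsequences.

The \emph{veto} of an ordering $y$ is the reverse of $y$, written $149$ times in a row. The ordering $y$ is not a subsequence of its veto, since each of the $149$ copies can supply at most one of its $150$ sentences. Every other ordering is a subsequence of it: it has two consecutive sentences that appear in the opposite order in $y$, and one copy supplies both.

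Fix an integer $M>rT$. For each ordering outside $C$, take $M$ voters who submit its veto, and let $W$ be the total number of these voters. Take $N$ voters at each anchor, and at most two at the empty text, so that the background has $n-T$ voters. Then $N$ grows with $n$, while $K=T+W+2$ does not.

Every background draft $u$ satisfies $d(u,x)=D(u,x)$ for all $x\in C$, and $D(u,\cdot)$ is constant on orderings. This proves the first claim. For the second, fix $x\in C$ and $y\notin C$.

Suppose that $y$ is an ordering. Then $d(u,y)\ge D(u,y)=d(u,x)$ for every background draft $u$, and the inequality is strict for the veto of $y$. Hence $V(x\succ y)\ge M>rT\ge r\cdot V(y\succ x)$.

Suppose that $y$ is not an ordering, and let $\Delta_j=D(u_j,y)-D(u_j,x)$. The three anchors contain $a_i$ with multiplicities $2,1,0$, contain $b_i$ with multiplicities $1,0,1$, and contain nothing else. So the multiplicity of each sentence in $x$ is the median of its multiplicities in the anchors. The median of three numbers lies between any two of them, and uniquely minimizes the total distance to all three. Therefore
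\[ \Delta_i+\Delta_j\ge0\quad(i\ne j),\qquad \Delta_1+\Delta_2+\Delta_3>0. \]
Since $d(u_j,y)-d(u_j,x)\ge\Delta_j$, a voter at $u_j$ prefers $x$ if $\Delta_j>0$, and can prefer $y$ only if $\Delta_j<0$. In the latter case the other two values are positive. So, if $\alpha$ anchors prefer $x$, then $\alpha\ge1$ and at most $\alpha/2$ anchors prefer $y$. It follows that
\[
V(x\succ y)-r\cdot V(y\succ x)\ \ge\ \alpha N-r\Bigl(\frac{\alpha N}{2}+K\Bigr)\ \ge\ \Bigl(1-\frac r2\Bigr)N-rK,
\]
which is positive for large $N$.
\qed\end{proof}

\mypara{Step 2: A cycle of six texts}
Below, the index $7$ stands for $1$. Choose sets $Z_1,\ldots,Z_6$ of size $16$ such that $|Z_t\cap Z_{t+1}|=t$ for $t=1,\ldots,6$, and all other pairs are disjoint. This takes $6\cdot16-21=75$ indices. Each $Z_t$ shares at most $11$ indices with other sets, so it has at least five \emph{private} ones. Let $x_t$ be the switch text of $Z_t$, and let $C=\{x_1,\ldots,x_6\}$.

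\begin{lemma}\label{lemma:six}
The following hold for preferences over $C$.
\begin{enumerate}
\item For $2\le t\le6$, a voter at $x_t$ ranks $x_t\succ x_{t+1}\succ{}$the rest. A voter at $x_1$ ranks $x_1\succ x_6\succ x_2\succ{}$the rest.
\item Every strict ranking of $C$ is the preference of some draft.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=\min(\sigma,2)>0$. Let $u$ be obtained from the switch text of $Z$ by keeping only the blocks indexed by a set $I$. In a matching of $u$ and $x_t$, crossings occur only inside blocks that the two texts order differently. Each such block costs $\sigma$ if both of its sentences are matched, and $2$ if one is left out. Thus~\eqref{eq:matching} gives
\[ d(u,x_t)=2(75-|I|)+\tau\,|(Z\triangle Z_t)\cap I|. \]
In particular $d(x_s,x_t)=\tau(32-2|Z_s\cap Z_t|)$, which proves the first claim.

For the second, form $I$ by taking $6-j$ private indices of the text ranked $j$th, for $j=1,\ldots,6$, and let $Z=I$. The distance from $u$ to the text ranked $j$th is then a constant plus $\tau j$.
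\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Choose $k$ with $2k>r(k+6)$. By Lemma~\ref{lemma:six}, there are three groups of $k$ voters each with the following preferences over $C$:
\begin{align*}
G_1:&\quad x_4\succ x_1\succ x_6\succ x_3\succ x_2\succ x_5,\\
G_2:&\quad x_5\succ x_2\succ x_1\succ x_4\succ x_3\succ x_6,\\
G_3:&\quad x_3\succ x_2\succ x_6\succ x_5\succ x_1\succ x_4.
\end{align*}
Add one voter at each member of $C$, and call these $T=3k+6$ voters \emph{active}. Complete the profile with the background of Lemma~\ref{lemma:isolation}.

We show that every text $w$ is $r$-excluded. We only move active voters. By Lemma~\ref{lemma:isolation}, it then suffices to find $x\in C\setminus\{w\}$ that, after the move, has more than $r$ times as many active supporters as active opponents against each other member of $C$.

First let $w\notin C$. Let $x$ be a member of $C$ that a voter at $w$ likes best. Move all active voters to $w$, except for the single voter placed at $x$. Against any other member of $C$, the text $x$ now has at least one supporter and no opponents.

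Now let $w=x_t$. Let $x=x_{t+1}$, and move to $w$ the group $G_j$ with $j\equiv t\pmod 3$. The next table lists the members of $C$ that each group prefers to $x$ after the move. The entries of the moved group are starred and come from Lemma~\ref{lemma:six}. Each group prefers $x$ to all unlisted members of $C\setminus\{x\}$.
\[
\begin{array}{cc|c|c|c}
\ w\ &\ x\ &G_1&G_2&G_3\\ \hline
x_1&x_2&\{x_1,x_6\}^*&\{x_5\}&\{x_3\}\\
x_2&x_3&\ \{x_1,x_4,x_6\}\ &\{x_2\}^*&\emptyset\\
x_3&x_4&\emptyset&\ \{x_1,x_2,x_5\}\ &\{x_3\}^*\\
x_4&x_5&\{x_4\}^*&\emptyset&\ \{x_2,x_3,x_6\}\ \\
x_5&x_6&\{x_1,x_4\}&\{x_5\}^*&\{x_2,x_3\}\\
x_6&x_1&\{x_4\}&\{x_2,x_5\}&\{x_6\}^*
\end{array}
\]
In each row the three sets are pairwise disjoint. So, against any other member of $C$, the text $x$ has at least $2k$ supporters and at most $k+6$ opponents, as required. Observation~\ref{obs:excluded} completes the proof.
\qed\end{proof}

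Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the threshold.

\begin{corollary}
For legislation over $\Sigma^*$ with $|\Sigma|\ge150$ and any of the swap costs above, monotone $r$-consistent methods exist for all numbers of voters if and only if $r\ge2$.
\end{corollary}

\begin{remark}
When selecting sentences, Bulteau et al.\ assume that the outcome contains each sentence at most once. All $r$-winners in our proof have this form, so Theorem~\ref{thm:lower} holds also when outcomes, though not drafts, are restricted in this way.
\end{remark}

\section{Legislation without Repeated Sentences}\label{section:norep}

The background of Lemma~\ref{lemma:isolation} is very large, and some of its drafts repeat sentences. For Condorcet consistency itself, neither feature is needed.

\mypara{Formal model}
Here $X$ consists of the texts over $\Sigma$ in which no sentence is repeated, with the weighted distance. Between two texts with the same sentences, a voter prefers the one with fewer \emph{inversions}, that is, pairs of sentences that appear both in the text and in her draft, in opposite orders.

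\begin{theorem}\label{thm:four}
Under the weighted distance, if $|\Sigma|\ge4$ and $n\ge255$, then no aggregation method for $n$ voters is both monotone and Condorcet-consistent. This holds over the texts without repetitions, and also over $\Sigma^*$.
\end{theorem}

\begin{proof}
Fix sentences $\tx a,\tx b,\tx c,\tx d$, and now call their $24$ permutations \emph{orderings}. The \emph{margin} of $x$ over $y$ is $V(x\succ y)-V(y\succ x)$. The profile has three parts:
\begin{enumerate}
\item six voters at each ordering ($144$ voters);
\item $14$ voters at each of $\tx{ab},\tx{bd},\tx{ac}$, and $28$ at each of $\tx{cd},\tx{da}$ ($98$ voters);
\item three voters at $\tx{cba}$, four at $\tx{bcd}$, four at $\tx{ab}$, and two at $\tx{db}$ ($13$ voters).
\end{enumerate}
If $n>255$, add pairs of mutually reversed orderings to Part~1 and, if needed, one voter at the empty text.

We first compute margins between orderings. Part~1 contributes nothing, as reversed orderings cancel, and a voter at the empty text is indifferent.

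For Part~2, let the \emph{penalty} of an ordering be $1$ for each of $\tx{ab},\tx{bd},\tx{ac}$ that it inverts, plus $2$ for each of $\tx{cd},\tx{da}$ that it inverts. Part~2 contributes $14$ times the difference in penalties, in favor of the smaller penalty. If $\tx a$ precedes $\tx d$, then the penalty is at least $2$, with equality exactly when $\tx b$ and $\tx c$ both lie between them. If $\tx d$ precedes $\tx a$, then the pairs involving $\tx b$ cost at least $1$, with equality exactly when $\tx b$ is not between them; and the pairs involving $\tx c$ cost at least $1$, with equality exactly when $\tx c$ precedes $\tx d$. So the penalty is $2$ on
\[ C=\{\tx{abcd},\ \tx{acbd},\ \tx{bcda},\ \tx{cbda},\ \tx{cdab}\} \]
and at least $3$ on all other orderings. Since Part~3 has only $13$ voters, each member of $C$ has a positive margin over each ordering outside $C$.

Inside $C$, only Part~3 matters. Its drafts have the following numbers of inversions.
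\[
\begin{array}{r|ccccc}
&\ \tx{abcd}\ &\ \tx{acbd}\ &\ \tx{bcda}\ &\ \tx{cbda}\ &\ \tx{cdab}\ \\ \hline
3\times\tx{cba}&3&2&1&0&1\\
4\times\tx{bcd}&0&1&0&1&2\\
4\times\tx{ab}&0&0&1&1&0\\
2\times\tx{db}&1&1&1&1&0
\end{array}
\]
This gives the following margins of rows over columns. In parentheses is the number of inversions between the two orderings.
\[
\begin{array}{r|rrrrr}
&\quad\tx{abcd}&\quad\tx{acbd}&\quad\tx{bcda}&\quad\tx{cbda}&\quad\tx{cdab}\\ \hline
\tx{abcd}&&1\ (1)&1\ (3)&5\ (4)&-1\ (4)\\
\tx{acbd}&-1\ (1)&&-3\ (4)&1\ (3)&-1\ (3)\\
\tx{bcda}&-1\ (3)&3\ (4)&&1\ (1)&-2\ (3)\\
\tx{cbda}&-5\ (4)&-1\ (3)&-1\ (1)&&1\ (2)\\
\tx{cdab}&1\ (4)&1\ (3)&2\ (3)&-1\ (2)&
\end{array}
\]

We claim that for every text $w$ there is $x\in C\setminus\{w\}$ with the following property:
\begin{quote}
$(*)$\quad $x$ has a positive margin over every member of $C$ that a voter at $w$ prefers to $x$.
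\end{quote}
If $w\notin C$, take a member of $C$ that such a voter likes best. If $w\in C$, choose $x$ as follows, and read $(*)$ off the table of margins.
\[
\begin{array}{cc|l}
w&x&\ \text{preferred to $x$ by a voter at $w$}\\ \hline
\ \tx{abcd}\ &\ \tx{cdab}\ &\ \tx{abcd},\ \tx{acbd},\ \tx{bcda}\\
\tx{cdab}&\tx{cbda}&\ \tx{cdab}\\
\tx{cbda}&\tx{bcda}&\ \tx{cbda}\\
\tx{bcda}&\tx{abcd}&\ \tx{bcda},\ \tx{cbda}\\
\tx{acbd}&\tx{abcd}&\ \tx{acbd}
\end{array}
\]

Given $w$ and $x$, move to $w$ six voters of Part~1 whose draft is the reverse of $x$. We check that $x$ now defeats every $y\ne x$.

Suppose that $y$ is an ordering. The six voters used to prefer $y$ to $x$, so the margin of $x$ over $y$ has not decreased. If it was not already positive, then $y\in C$, and by $(*)$ the six voters no longer prefer $y$. In that case the margin has risen by at least $6$, from at least $-5$.

Suppose that $y$ is not an ordering. Every unmoved voter of Part~1 has $D$-distance $0$ to $x$ and at least $1$ to $y$, so she prefers $x$. There are at least $138$ such voters, and at most $6+98+13+1=118$ others.

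Thus every text is $1$-excluded, and Observation~\ref{obs:excluded} applies. The argument allows $w$ and $y$ to be arbitrary strings, so it covers both spaces.
\qed\end{proof}

Without repetitions, the fourth sentence is necessary.

\begin{proposition}
Under the weighted distance, if $|\Sigma|\le3$, then for every $n$ there is a resolute, monotone, Condorcet-consistent method over the texts without repetitions.
\end{proposition}

\begin{proof}
Let $S$ be the set of sentences that appear in more than half of the drafts. Form a tournament on $S$ with an arc from $s$ to $s'$ if more drafts contain $s$ before $s'$ than contain $s'$ before $s$, breaking ties in a fixed way. If the tournament is transitive, return its order.

Otherwise it is a cycle on three sentences, and has three Hamiltonian paths, which are rotations of one another. On these, the number of inversions with a given draft takes at most two values. Indeed, it lies in $\{0,1\}$ if the draft has at most two sentences, and otherwise in $\{0,2\}$ or in $\{1,3\}$, as the rotations have the same parity. Let each voter approve the paths she likes best, and return the most approved path, again breaking ties by a fixed order. Note that the margin between two paths is the difference between their numbers of approvals.

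Let $x$ be a Condorcet winner. Since it defeats the texts obtained by inserting or deleting one sentence, its set of sentences is $S$. Since it defeats the texts obtained by one swap, it is a Hamiltonian path of the tournament. It is then the only such path or the unique most approved one, so it is returned.

Finally, move a voter to the outcome $w$. The set $S$ is unchanged, and an arc can flip only so as to agree with $w$. Hence a transitive tournament is unchanged. A cyclic tournament either becomes transitive with order $w$, or is unchanged; in the latter case the moved voter approves only $w$, so no path gains on $w$. In all cases $w$ is returned.
\qed\end{proof}

\section{Discussion}

Condorcet aggregation extends to a monotone method in the basic settings for elections and budgeting, but not in legislation. Over unrestricted texts, the best guarantee of this kind is to respect two-thirds supermajorities, and a single method achieves it in all metric spaces. We close with two questions that our proofs leave open.

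\subsection{Restricted Drafts}
When drafts may not repeat sentences and at least four sentences are available, we know that, under the weighted distance, $r=1$ is impossible and $r=2$ is possible. We do not know the exact threshold, since the proof of Lemma~\ref{lemma:isolation} depends on repetitions. We have also not tried to minimize the $150$ sentences of Theorem~\ref{thm:lower} or the $255$ voters of Theorem~\ref{thm:four}.

\subsection{Other Distances on Texts}
Theorem~\ref{thm:lower} shows that changing the price of a swap does not remove the conflict. Other changes can: under the discrete metric legislation becomes a plurality election, though all similarity between drafts is then lost. It would be useful to find a distance that reflects both the content and the order of a text, and under which a monotone Condorcet-consistent method exists.

\end{document}
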